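# Breakdown Points of Variational Inference in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed likelihoods and robust divergences are two common defences against outliers in Bayesian neural networks. Influence functions compare them under infinitesimal contamination. In this paper, we ask how many outliers variational inference (VI) actually survives. For a Student-t likelihood with $\nu$ degrees of freedom, we prove that $k$ copies of an outlier can drive the predictions of mean-field VI to infinity if and only if $k(\nu+1)>\kappa$. For ReLU networks, $\kappa$ is the *number of weight layers*. For leaky ReLU networks of constant or decreasing width, it is the *number of neurons*. A full covariance matrix lowers $\kappa$ by half the number of hidden layers, and the exact posterior is broken by a single outlier for both activations. Thus the variational approximation is itself a source of robustness. For leaky ReLU networks of constant width, we also show that the threshold holds for arbitrarily placed outliers, up to a factor that tends to one as depth and width grow.

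## 1 Introduction

Robust statistics has two basic measures of sensitivity. The *influence function* describes the effect of an infinitesimal amount of contamination. The *breakdown point* is the amount needed to make an estimate arbitrarily bad (Hampel [1971], Donoho and Huber [1983]). A method can do well on the first and poorly on the second.

Futami et al. [2018] proposed VI based on the $\beta$- and $\gamma$-divergences, and compared it with ordinary VI through influence functions, one activation function at a time. A natural competitor is ordinary VI with a Student-t likelihood, which also performs well in recent experiments (Hsia et al. [2026]). Their analysis barely separates it from the robust divergences: in a linear model, they find that a remote input has a finite limiting influence, which they judge negligible. We ask what happens in their contamination model when the amount of contamination is not infinitesimal.

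Earlier breakdown results concern point estimates or exact posteriors. He et al. [2000] studied t-type linear regression with weights that control leverage points. For neural networks, Werner [2022] analyzed gradient training, and Ghosh and Jana [2026] proved an asymptotic breakdown point of $1/2$ for minimum $\beta$-divergence estimates against a class of contaminations. Marusic et al. [2025] defined a posterior breakdown point and computed it in location models. Gagnon and Hayashi [2023] studied the Student-t posterior of a linear model under outlying responses.

We compute the breakdown point of deep networks under point-mass contamination for the exact posterior, full-covariance Gaussian VI, and mean-field Gaussian VI. For unbounded activations, the three thresholds differ, and the crudest approximation has the highest. We know of no earlier result in which a breakdown point depends on the variational family.

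Our proofs measure the entropy that a Gaussian must give up in order to fit an outlier. Related counts appear in the study of variational free energies of singular models (Nakajima and Watanabe [2007], Wei and Lau [2023]). There the target is fixed and the sample size grows. Here an adversary chooses the target, so we need an inequality that is uniform over all targets and activation patterns.

## 2 Preliminaries

In this section, we fix the models and the inference methods.

### 2.1 Networks and Losses

Consider a network with $L\ge1$ hidden layers of widths $n_1,\dots,n_L$, and let $H=\sum_l n_l$. For $x\in\mathbb R^d$,

$$h_0=x,\qquad h_l=\phi(W_lh_{l-1}+b_l),\qquad f_\theta(x)=W_{L+1}h_L+b_{L+1}\in\mathbb R.$$

The parameter $\theta=(W,b)$ has the standard Gaussian prior $\pi$. We assume that the activation $\phi$ is measurable and within a bounded distance of

$$\phi_\infty(t)=s_+\max(t,0)+s_-\min(t,0).$$

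We distinguish three types:

- *bounded*, $s_+=s_-=0$ (tanh, sigmoid);
- *one-sided*, $s_+>0=s_-$ (ReLU, softplus, GELU, ELU);
- *two-sided*, $s_+,s_->0$ (linear, leaky ReLU).

The loss $\rho$ is a measurable function of the residual such that, for some $a\ge0$,

$$\sup_r\big|\rho(r)-a\log(1+|r|)\big|<\infty .$$

A Student-t likelihood with fixed scale has $a=\nu+1$. The $\beta$- and $\gamma$-cross-entropies of Futami et al. [2018], for a Gaussian likelihood with fixed variance, are bounded and have $a=0$.

### 2.2 Inference under Contamination

Let $G$ be the empirical distribution of the clean data and $N$ the total sample size. For a finitely supported distribution $K$ of outliers $z=(x,y)$, put $G_\varepsilon=(1-\varepsilon)G+\varepsilon K$. We consider global minimizers of

$$F(q)=D_{\rm KL}(q\|\pi)+N\int \mathbb E_q\,\rho\big(y-f_\theta(x)\big)\,dG_\varepsilon(x,y).\tag{1}$$

Minimizing over all distributions gives the *exact posterior* (Zellner [1988]). Minimizing over Gaussians gives *full-covariance VI*, and minimizing over Gaussians with diagonal covariance gives *mean-field VI*. Gaussian minimizers exist by continuity and coercivity, but they need not be unique.

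## 3 Breakdown Point Analysis

In this section, we state our results. They depend on the contamination level and the loss only through

$$\lambda=N\varepsilon a .$$

### 3.1 Breakdown Point

Fix $\varepsilon$ and a class of contaminations $K$. A method is *stable* if $\mathbb E_q|\theta|^2$ is bounded over all $K$ in the class and all minimizers $q$. This is boundedness in the 2-Wasserstein distance, as in Marusic et al. [2025]. It implies that $f_\theta(x)$ is bounded in probability at every fixed test input $x$.

A method *breaks down* if, along some sequence of contaminations and for every choice of minimizers, $f_\theta(e_1)\to\infty$ in probability. Here $e_1$ is the first coordinate vector, so breakdown is visible in the prediction at an ordinary input.

### 3.2 Point-Mass Contamination

We first take $K=\delta_z$ with $z$ arbitrary, which is the contamination model of Futami et al. [2018]. The following theorem is proved in Appendices D and E.

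Table 1: The threshold $\kappa$ for $L$ hidden layers and $H$ hidden units.

| Activation | Exact posterior | Full-covariance VI | Mean-field VI |
|---|---|---|---|
| One-sided (ReLU) | $1$ | $1+L/2$ | $1+L$ |
| Two-sided (linear, leaky ReLU) | $1$ | $1+H-L/2$ | $1+H$ |
| Bounded (tanh) | $\infty$ | $\infty$ | $\infty$ |

**Theorem 1** *Let $\kappa$ be given by Table 1. For Gaussian VI with a two-sided activation, assume $n_L=\min_l n_l$. Under point-mass contamination:*

*(i) If $\lambda<\kappa$, the method is stable. Both Gaussian methods are also stable at $\lambda=\kappa$.*

*(ii) If $\lambda>\kappa$, the method breaks down. Specifically, for $z=e^{R^3}(e_1,R^{L+1})$ and any choice of minimizers, $f_\theta(e_1)/R^{L+1}\to1$ in probability as $R\to\infty$.*

*Hence the breakdown point is $\min\{1,\kappa/(Na)\}$, which is read as $1$ when $a=0$.*

The threshold does not depend on the clean data, the input dimension, or the sizes of the nonzero slopes. The assumption on the widths is used only in part (i).

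### 3.3 Arbitrary Contamination

Theorem 1(ii) also bounds the breakdown point from above when the outliers may differ from one another. The next theorem gives lower bounds (see Appendices D and F).

**Theorem 2** *A method is stable over all finitely supported $K$ in each of the following cases:*

*(i) $a=0$ or the activation is bounded.*

*(ii) The method is the exact posterior and $\lambda<1$.*

*(iii) The method is Gaussian VI, the activation is two-sided, all hidden widths equal $n$, and $\lambda\le\kappa_-$. Here $\kappa_-=n$ for $L=1$, and*

$$\kappa_-=n+(1-1/n)\,\kappa_{L-2}\quad\text{for }L\ge2,$$

*where $\kappa_j=1+nj$ for mean-field VI and $\kappa_j=1+(n-\frac12)j$ for full-covariance VI.*

Thus the first column and the last row of Table 1 are exact for arbitrary contamination. The two-sided row is asymptotically exact, since $\kappa_-/\kappa\to1$ as $n,L\to\infty$. Part (i) is elementary and relies on the Gaussian prior. Marusic et al. [2025] made the corresponding observation for exact posteriors with bounded losses.

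### 3.4 Origin of the Thresholds

The following picture guides the proofs. Consider the outlier $e^T(e_1,v)$ with $T$ large. Ignoring it costs about $\lambda T$. Fitting it requires the slope of the network in direction $e_1$ to equal $v$ within $e^{-T}$. This confines $\theta$ to a thin shell around a curved hypersurface. An unrestricted distribution can follow the shell at an entropy cost of $T$, but a Gaussian cannot bend.

Suppose the slope is carried by one path of $L+1$ weights. A mean-field Gaussian must fix each of them within $e^{-T}$. A full Gaussian needs width $e^{-T}$ in the normal direction and $e^{-T/2}$ in the $L$ curved directions, as in Knapp's example in harmonic analysis (Wolff [2003]).

The other $H-L$ units must also be silenced. With ReLU, this is a sign constraint and is almost free. With leaky ReLU, it costs another $T$ per unit. These counts give Table 1.

The main step is to show that no Gaussian does better, even by exploiting cancellations or very small weights. This is the content of the next theorem, proved in Appendix B.

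**Theorem 3** *Let $P(W)=W_{L+1}\cdots W_1$ be a linear network with scalar input and output, $L\ge0$ hidden layers, $H$ hidden units, and smallest hidden width $n$ (with $n=1$ if $L=0$). Let $W\sim N(\mu,\Sigma)$ with $\Sigma\succ0$ and $\mathbb E|W|^2\le C_0$. Suppose $m=|P(\mu)|>0$, and let $\sigma^2=\operatorname{Var}P(W)$. Then*

$$(\det\Sigma)^{1/2}\le C\,m^n(\sigma/m)^{\kappa}$$

*with $\kappa=1+H-L/2$. If $\Sigma$ is diagonal, the same holds with $\kappa=1+H$. The constant $C$ depends only on $C_0$ and the widths.*

## 4 Breakdown Points of Specific Models

A sample containing $k$ outliers has $N\varepsilon=k$, so a Student-t likelihood gives $\lambda=k(\nu+1)$. For one- and two-sided activations, one outlier therefore breaks the exact posterior for every $\nu>0$. One outlier breaks mean-field VI in a ReLU network if and only if $\nu>L$, whatever the widths.

The Student-t baseline of Futami et al. [2018] uses mean-field VI, two hidden layers of 20 ReLU units, and $3\le\nu\le10$. Here $\kappa=3$, so one outlier suffices. With leaky ReLU, $\kappa=41$. For $\nu=3$, that network survives ten copies of any outlier and is broken by eleven. In contrast, $\beta$-VI and $\gamma$-VI are stable for both activations at every contamination level.

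The gap widens with the network. Take mean-field VI with ten hidden layers of width 100 and $\nu=3$. Three outliers break the ReLU network. The leaky ReLU network survives any 223 outliers, however they are placed, and is broken by 251.

## 5 Conclusions

We determined the point-mass breakdown point of exact and Gaussian variational inference in neural networks. It separates heavy-tailed likelihoods from robust divergences, and it shows that a better posterior approximation can be less robust.

Our results concern global minimizers with a fixed noise scale. Stability means that the effect of outliers is bounded, not that it is small. Breakdown requires very remote outliers, since comparison with the prior gives $\mathbb E_q|\theta|^2=O(\log(2+|z|))$. For Gaussian VI with several distinct outliers, the exact threshold remains open: we have both bounds for two-sided activations at constant width, and only the upper bound for one-sided activations.

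## A Standard facts

Positive constants $c,C$ and the constants in $O(\cdot)$ may depend on the network, $\rho$, $N$, $\varepsilon$ and $G$. They never depend on $K$ or $q$. We write $\log^+=\max(\log,0)$. Let $\Psi$ be a polynomial of degree at most $L+1$ in a standard Gaussian vector of fixed dimension.

**(F1)** The standard deviation ${\rm sd}(\Psi)$ is comparable to the Euclidean norm of the nonconstant coefficients of $\Psi$. Also, $\|\Psi\|_2$ is comparable to $|\Psi(0)|+{\rm sd}(\Psi)$. Both statements follow from equivalence of norms in finite dimension.

**(F2)** If $\Psi\ne0$, then $\Pr(|\Psi|\le t\|\Psi\|_2)\le Ct^{1/(L+1)}$ for all $t>0$ (Carbery and Wright [2001]). Hence $\mathbb E\log^+(\|\Psi\|_2/|\Psi|)\le C$.

**(F3)** The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). In particular, if $0\prec\Sigma\preceq CI$ and $O$ has orthonormal rows, then $\det\Sigma\le C'\det(O\Sigma O^\top)$.

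**(F4)** For measurable $\psi\ge0$, we have $\mathbb E_q\psi\le D_{\rm KL}(q\|\pi)+\log\mathbb E_\pi e^\psi$ (the Donsker–Varadhan inequality).

## B Proof of Theorem 3

The case $L=0$ is an identity, so let $L\ge1$. Put $n_0=n_{L+1}=1$ and $\delta=\sigma/m$. Define the forward and backward vectors

$$A_l=\mu_l\cdots\mu_1,\qquad B_l=(\mu_{L+1}\cdots\mu_{l+1})^\top,\qquad A_0=B_{L+1}=1.$$

Then $B_l^\top A_l=P(\mu)$, $|A_l|\le C|A_{l-1}|$, and $|A_{L+1}|=|B_0|=m$. Each ratio below is bounded and $n_l\ge n$, so

$$\Pi:=\prod_{l=1}^L\left(\frac{|A_{l+1}|}{|A_{l-1}|}\right)^{n_l-1}\le C\left(\frac{|A_{L+1}||A_L|}{|A_1||A_0|}\right)^{n-1}\le Cm^{n-1}.$$

It therefore suffices to prove

$$(\det\Sigma)^{1/2}\le C\delta^\kappa m\Pi.\tag{2}$$

### B.1 Diagonal covariance

Let $s_l(j,i)$ be the standard deviation of entry $(j,i)$ of $W_l$. In the standardized entries, $P$ is multilinear, so its monomials are orthonormal. Every nonconstant coefficient is therefore at most $\sigma$ in absolute value. For one edge, and for two consecutive edges, this gives

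$$s_l(j,i)\,|A_{l-1,i}B_{l,j}|\le\sigma,\qquad s_l(j,i)\,s_{l+1}(k,j)\,|A_{l-1,i}B_{l+1,k}|\le\sigma .$$

Choose $i_l$ with $|A_{l,i_l}B_{l,i_l}|\ge m/n_l$, and $k_l$ with $|A_{l,k_l}|\ge|A_l|/\sqrt{n_l}$. Then

$$s_l(i_l,i_{l-1})\le C\delta\,\frac{|A_{l,i_l}|}{|A_{l-1,i_{l-1}}|}\qquad(1\le l\le L+1),$$

$$s_l(j,k_{l-1})\,s_{l+1}(i_{l+1},j)\le C\delta\,\frac{|A_{l+1}|}{|A_{l-1}|}\qquad(1\le l\le L,\ j\ne i_l).$$

These are $H+1$ inequalities, and no entry occurs twice. Indeed, the entries of $W_l$ that occur are $(i_l,i_{l-1})$, the entries $(j,k_{l-1})$ with $j\ne i_l$, and the entries $(i_l,j)$ with $j\neq i_{l-1}$. Multiplying the inequalities and bounding every remaining standard deviation by $C$ gives Eq.(2).

### B.2 General covariance

Put $k=2H-L+1=2\kappa-1$. We find $k$ linear coordinates in which the first two Taylor terms of $P/P(\mu)$ do not depend on $\mu$.

**Coordinates.** Let the columns of $U_l$ and $\tilde U_l$ be orthonormal bases of $B_l^\perp$ and $A_l^\perp$, respectively. For a perturbation $E=(E_1,\dots,E_{L+1})$ of $\mu$, the first-order variation of $A_l$ satisfies $\dot A_0=0$ and $\dot A_l=\mu_l\dot A_{l-1}+E_lA_{l-1}$. Define

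$$\alpha_l=\frac{B_l^\top E_lA_{l-1}}{P(\mu)},\qquad \eta_l=\frac{U_l^\top E_{l+1}^\top B_{l+1}}{P(\mu)},\qquad \zeta_l=U_l^\top\Big(\dot A_l-\sum_{j\le l}\alpha_jA_l\Big).$$

Here $1\le l\le L+1$ for $\alpha_l$, and $1\le l\le L$ for $\eta_l$ and $\zeta_l$. Let $\mathcal T E=(\alpha,\eta,\zeta)\in\mathbb R^k$.

By induction, $B_l^\top\dot A_l=P(\mu)\sum_{j\le l}\alpha_j$. Hence $\dot A_l=\sum_{j\le l}\alpha_jA_l+U_l\zeta_l$. The linear term of $P(\mu+E)/P(\mu)$ is $\sum_l\alpha_l=:e^\top\mathcal TE$. Its quadratic term is

$$\sum_{l=1}^L\frac{B_{l+1}^\top E_{l+1}\dot A_l}{P(\mu)}=\sum_{j<l}\alpha_j\alpha_l+\sum_l\eta_l^\top\zeta_l=:(\mathcal TE)^\top Q\,\mathcal TE .$$

The symmetric matrix $Q$ depends only on the widths. Its $\alpha$-block has eigenvalues $L/2$ and $-1/2$. Thus $Q$ is invertible, and $e^\top Q^{-1}e=2(L+1)/L$.

**The Jacobian of $\mathcal T$.** Write $\hat A_l=A_l/|A_l|$ and $\hat B_l=B_l/|B_l|$. Restrict each $E_l$ to the form

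$$E_l=t\,\hat B_l\hat A_{l-1}^\top+(U_lt')\hat A_{l-1}^\top+\hat B_l(\tilde U_{l-1}t'')^\top .$$

Taken over all $l$, the triples $(t,t',t'')$ are orthonormal coordinates on a $k$-dimensional subspace. The group $(\alpha_l,\zeta_l,\eta_{l-1})$, with $\eta_0$ and $\zeta_{L+1}$ empty, depends only on $E_1,\dots,E_l$. The restriction of $\mathcal T$ is therefore block triangular. Its $l$th diagonal block is

$$\alpha_l=\frac{|A_{l-1}||B_l|}{P(\mu)}\,t,\qquad \zeta_l=|A_{l-1}|\,t'+(\cdots)t,\qquad \eta_{l-1}=\frac{|B_l|}{P(\mu)}U_{l-1}^\top\tilde U_{l-1}t''+(\cdots)t .$$

Complementary minors of an orthogonal matrix agree up to sign, so

$$|\det U_{l}^\top\tilde U_{l}|=|\hat B_l^\top\hat A_l|=\frac{m}{|A_l||B_l|}.$$

The $l$th block thus has absolute determinant

$$\frac{|B_l|}{|B_{l-1}|}\,|A_{l-1}|^{n_l-1}\left(\frac{|B_l|}{m}\right)^{n_{l-1}-1}.$$

Multiplying over $l$ and using $|B_{l+1}|/m\ge1/|A_{l+1}|$, we obtain

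$$\det(\mathcal T\mathcal T^\top)^{1/2}\ge\frac1m\prod_{l=1}^L\left(\frac{|A_{l-1}||B_{l+1}|}{m}\right)^{n_l-1}\ge\frac1{m\Pi}.\tag{3}$$

**The covariance of $\mathcal TW$.** Let $\Gamma=\mathcal T\Sigma\mathcal T^\top$, which is invertible by Eq.(3). Put $\tilde e=\Gamma^{1/2}e$ and $\tilde Q=\Gamma^{1/2}Q\Gamma^{1/2}$. By (F1), $|\tilde e|\le C\delta$ and $\|\tilde Q\|\le C\delta$.

Since $\tilde e^\top\tilde Q^{-1}\tilde e=2(L+1)/L$, some eigenvalue of $\tilde Q$ has modulus at most $C\delta^2$. Hence $\det\Gamma\le C\delta^{k+1}=C\delta^{2\kappa}$. Finally, (F3) with $O=(\mathcal T\mathcal T^\top)^{-1/2}\mathcal T$ gives $\det\Sigma\le C\det\Gamma/\det(\mathcal T\mathcal T^\top)$. Together with Eq.(3), this proves Eq.(2). ∎

## C The gain from fitting an outlier

### C.1 Reduction to a homogeneous network

Let $g_\theta$ be the network with activation $\phi_\infty$ and no biases. It is positively homogeneous, of degree $1$ in $x$ and of degree $L+1$ in $\theta$. Since $\phi_\infty$ is Lipschitz and $\phi-\phi_\infty$ is bounded, induction over the layers gives

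$$\sup_x|f_\theta(x)-g_\theta(x)|\le C(1+|b|)(1+|\theta|)^L.\tag{4}$$

Put $j(\theta)=\int\log(1+|y-g_\theta(x)|)\,dK$. The clean data contribute $O(\log(2+|\theta|))$ to the loss. By Eq.(4),

$$N\int\rho(y-f_\theta(x))\,dG_\varepsilon=\lambda j(\theta)+O(\log(2+|\theta|)).\tag{5}$$

For $q$ with $D_{\rm KL}(q\|\pi)<\infty$, let $M=(4+\mathbb E_q|\theta|^2)^{1/2}$, and let $\bar q$ be the law of $\bar\theta=\theta/M$. Put

$$D=D_{\rm KL}(\bar q\|\pi),\qquad J(q)=\mathbb E_q\,j(\theta).$$

Rescaling changes the entropy by $O(\log M)$, so

$$F(q)=D_{\rm KL}(q\|\pi)+\lambda J(q)+O(\log M)=\tfrac12M^2+D+\lambda J(q)+O(\log M).\tag{6}$$

If $\bar q=N(\bar\mu,\bar\Sigma)$, then $\bar\Sigma\preceq I$ and $D=-\frac12\log\det\bar\Sigma+O(1)$.

For an outlier $z=(x,y)$, put $Y=1+|y|$ and define the *gain*

$$\Phi_z(\theta)=\log\frac{Y+|g_\theta(x)|}{1+|y-g_\theta(x)|}.$$

By the triangle inequality,

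$$0\le\Phi_z\le\log3+\log^+\frac{|y|}{1+|y-g_\theta(x)|},\qquad \log(1+|y-g_\theta(x)|)\ge\log Y-\Phi_z.\tag{7}$$

### C.2 A bound along rays

**Lemma 1** *Fix $C_1\ge0$. For all $z$, $\theta$ and $0\le s<1$,*

$$\int_0^\infty(2+r)^{C_1}e^{-r^2/2}\,e^{s\Phi_z(r\theta)}\,dr\le\frac{C}{1-s}.$$

*Proof.* If $y\,g_\theta(x)\le0$, then $\Phi_z(r\theta)=0$. Otherwise, let $r_0>0$ solve $r_0^{L+1}g_\theta(x)=y$. Then $|y-g_{r\theta}(x)|\ge|y|\,|1-r/r_0|$, so

$$e^{\Phi_z(r\theta)}\le3\max\{1,|1-r/r_0|^{-1}\}.$$

This is at most $6$ outside $[r_0/2,3r_0/2]$. That interval contributes at most $C(2+r_0)^{C_1}e^{-r_0^2/8}r_0/(1-s)\le C/(1-s)$. ∎

### C.3 A bound for Gaussians

**Lemma 2** *Let $q$ belong to one of the two Gaussian families, with $\kappa$ as in Table 1. Put $n=1$ for a one-sided activation and $n=\min_ln_l$ for a two-sided one. Then, with $V=\log^+(|x|/Y)$,*

$$\kappa\,\mathbb E_q\Phi_z\le(D-nV)_++C.$$

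*Proof.* Write $x=|x|u$ with $|u|=1$. For every $\theta$, the value $g_\theta(u)$ equals that of one of the at most $2^H$ polynomials

$$P(\theta)=W_{L+1}S_LW_L\cdots S_1W_1u,\tag{8}$$

where each $S_l$ is diagonal with entries in $\{s_+,s_-\}$. Let $m_P=|P(\bar\mu)|$, and let $\sigma_P$ be the standard deviation of $P$ under $\bar q$. Both are at most $C$.

A nonzero $P$ is a linear network as in Theorem 3. To see this, replace $W_1$ by $W_1u$, delete the units with zero slope, and absorb the other slopes into the weights. These operations preserve independence of the entries. By (F3), the new covariance has determinant at least $c\det\bar\Sigma$.

In the two-sided case no unit is deleted. In the one-sided case at least one unit remains in each layer, so the exponents in Theorem 3 are at least $n$ and $\kappa$. In both cases,

$$D\ge n\log(1/m_P)+\kappa\log(m_P/\sigma_P)-C\qquad\text{whenever }m_P\ge\sigma_P>0.\tag{9}$$

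Let $\Psi_P=y-M^{L+1}|x|P(\bar\theta)$. The residual $y-g_\theta(x)$ always equals one of the $\Psi_P$. Let $\Xi$ be the sum of $\log^+(\|\Psi_P\|_2/|\Psi_P|)$ over the nonzero $\Psi_P$. Then $\mathbb E\,\Xi\le C$ by (F2), and

$$\log(1+|y-g_\theta(x)|)\ge\min_P\log(1+\|\Psi_P\|_2)-\Xi.\tag{10}$$

By Eq.(7), $\mathbb E_q\Phi_z\le\max_P\psi_P+C$, where $\psi_P=\log^+\big(|y|/(1+\|\Psi_P\|_2)\big)$. By (F1),

$$\|\Psi_P\|_2\ge c\,\big|y-M^{L+1}|x|P(\bar\mu)\big|+c\,M^{L+1}|x|\sigma_P .$$

If $\psi_P$ exceeds a large enough constant, it follows that $|y|/2\le M^{L+1}|x|m_P\le3|y|/2$. Consequently,

$$m_P\ge\sigma_P>0,\qquad\psi_P\le\log(m_P/\sigma_P)+C,\qquad m_P\le Ce^{-V}.\tag{11}$$

Now Eq.(9) gives $\kappa\psi_P\le D-nV+C$. ∎

## D Proof of Theorem 1(i) and Theorem 2(i), (ii)

### D.1 Exact posterior

Let $K$ be arbitrary. Suppose that $\lambda<1$, or that the activation is bounded, in which case $g_\theta=0$ and $\Phi_z=0$. By Eq.(5), the posterior density is proportional to

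$$\exp\{-|\theta|^2/2-\lambda j(\theta)+O(\log(2+|\theta|))\}.$$

Write $\theta=r\omega$ with $|\omega|=1$, and put $j_0=\int\log(Y+|g_\omega(x)|)\,dK$. For $r\le1$ we have $j(r\omega)\le j_0$. For $r\ge1$ we have $j(r\omega)\ge j_0-\int\Phi_z(r\omega)\,dK$.

Bound the conditional normalizing constant from below by the contribution of $r\le1$. Jensen's inequality and Lemma 1 then give

$$\mathbb E[r^2\mid\omega]\le1+C\int\!\!\int_1^\infty(2+r)^Ce^{-r^2/2}e^{\lambda\Phi_z(r\omega)}\,dr\,dK\le C .$$

### D.2 Gaussian families

Let $q$ be a minimizer. The distribution $\bar q$ belongs to the same family. Since $|g_{\bar\theta}|\le|g_\theta|$, we have $J(\bar q)\le J(q)+\int\mathbb E_q\Phi_z\,dK$. The inequality $F(q)\le F(\bar q)$ and Eq.(6) now yield

$$\tfrac12M^2\le\lambda\int\mathbb E_q\Phi_z\,dK+C\log M.\tag{12}$$

If $a=0$ or the activation is bounded, the first term on the right vanishes, so $M\le C$. This completes Theorem 2(i) and (ii).

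It remains to treat $K=\delta_z$ and $\lambda\le\kappa$ for the other activations. Take $n,V,u$ as in Lemma 2. If $D\le nV$, then Lemma 2 and Eq.(12) give $M\le C$. If $D>nV$, then Lemma 2 and Eqs.(6) and (7) give

$$F(q)\ge\tfrac12M^2+nV+\lambda\log Y-C\log M.$$

So it suffices to find a mean-field $q_V$ with bounded second moment such that

$$D_{\rm KL}(q_V\|\pi)\le nV+C,\qquad J(q_V)\le\log Y+C .$$

For a two-sided activation, take the prior and multiply $W_{L+1}$ by $e^{-V}$. The divergence is at most $n_LV=nV$. By Jensen's inequality, $J(q_V)\le\log(Y+C|x|e^{-V})\le\log Y+C$.

For a one-sided activation, take the prior but draw each row of $W_1$ from $N(-u,(1+V)^{-2}I)$. The divergence is at most $C+dn_1\log(1+V)\le V+C$. By Chebyshev's inequality, $g_\theta(u)\ne0$ with probability at most $n_1(1+V)^{-2}$. The bound on $J(q_V)$ then follows from

$$\log(1+|y-g_\theta(x)|)\le\log Y+V\,1\{g_\theta(u)\ne0\}+\log(1+|g_\theta(u)|).\qquad∎$$

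## E Proof of Theorem 1(ii)

Let $R$ be large. Put $T=R^3$, $v=R^{L+1}$ and $z=e^T(e_1,v)$, so that

$$J(q)=\mathbb E_q\log\big(1+e^T|v-g_\theta(e_1)|\big).$$

### E.1 A distribution that fits the outlier

We show that, in each of the three families,

$$\min F\le\kappa T+CR^2.\tag{13}$$

Let $w_1,\dots,w_{L+1}$ be the weights on the path from the first input, through the first unit of each layer, to the output. Call the $H-L$ other weights that leave this path *side weights*. Let $r>0$ solve $s_+^Lr^{L+1}=v$, so that $r$ is proportional to $R$.

Suppose that all $w_l$ are positive. Then

$$g_\theta(e_1)=s_+^Lw_1\cdots w_{L+1}\tag{14}$$

if the side weights are zero. For a one-sided activation, this also holds if they are negative.

**Gaussian families.** Let $\xi$ be standard Gaussian in $\mathbb R^{L+1}$, with components $\xi_\parallel$ and $\xi_\perp$ along and orthogonal to $\mathbf 1=(1,\dots,1)$. Take

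$$w=r\mathbf 1+e^{-T}\xi\quad\text{(mean-field)},\qquad w=r\mathbf 1+e^{-T}\xi_\parallel+e^{-T/2}\xi_\perp\quad\text{(full covariance)}.$$

The linear term of $\prod_lw_l$ does not involve $\xi_\perp$. In both cases, therefore, $\mathbb E|s_+^L\prod_lw_l-v|\le CR^Le^{-T}$.

Draw the side weights independently, from $N(0,e^{-2T})$ for a two-sided activation and from $N(-1,T^{-2})$ for a one-sided one. Draw all remaining parameters from the prior. In each of the four cases, the divergence from $\pi$ is at most $\kappa T+CR^2$.

Let $\mathcal E$ be the event that all $w_l$ are positive and, in the one-sided case, all side weights are negative. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le C/T^2$. The map $\theta\mapsto g_\theta(e_1)$ is $Ct^L$-Lipschitz on the ball of radius $t$. With Eq.(14), this gives

$$\mathbb E\big[1_{\mathcal E}\,|g_\theta(e_1)-v|\big]\le CR^Le^{-T}.$$

Hence

$$J\le\log(1+CR^L)+T\Pr(\mathcal E^c)+\mathbb E\log(1+|v-g_\theta(e_1)|)\le C\log R,$$

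and Eq.(13) follows from Eq.(6).

**All distributions.** Let $\theta^*$ have $w=r\mathbf 1$ and all other entries zero. Draw the parameters other than $w_{L+1}$ uniformly from the unit ball around their values in $\theta^*$. Then $g_\theta(e_1)=w_{L+1}X+X'$, where $X$ and $X'$ do not involve $w_{L+1}$, $X=(s_+r)^L+O(R^{L-1})$, and $|X'|\le CR^L$.

Given these parameters, draw $w_{L+1}$ uniformly from the interval on which $|g_\theta(e_1)-v|\le e^{-T}$. This interval has length at least $ce^{-T}R^{-L}$ and lies in $[-CR,CR]$. The divergence from $\pi$ is thus at most $T+CR^2$, and $J\le\log2$. This proves Eq.(13) with $\kappa=1$.

### E.2 Every minimizer fits the outlier

In each family,

$$\kappa\,\mathbb E_q\Phi_z\le D+C\log R.\tag{15}$$

For the Gaussian families, this follows from Lemma 2. For a general $q$, apply (F4) to $\bar q$ and use Lemma 1 in polar coordinates with $s=1-1/T$. This gives $s\,\mathbb E_q\Phi_z\le D+\log(CT)$. Since $\Phi_z\le2T$ for large $R$, Eq.(15) follows.

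By Eq.(7), $\mathbb E_q\Phi_z\ge T-J(q)$. Substituting into Eqs.(15) and (6), we obtain

$$F(q)\ge\tfrac12M^2+\kappa T+(\lambda-\kappa)J(q)-C\log(RM).$$

Since $\lambda>\kappa$, Eq.(13) shows that every minimizer satisfies $M\le CR$ and $J(q)\le CR^2$. By Markov's inequality,

$$q\big(|g_\theta(e_1)-v|\ge1\big)\le J(q)/T\le C/R.\tag{16}$$

### E.3 The biases do not compensate

Let $q_W$ and $q_b$ be the marginals of a minimizer $q$. The product $q_W\otimes\pi_b$ lies in the same family and has the same value of $J$. Moreover,

$$D_{\rm KL}(q\|\pi)\ge D_{\rm KL}(q_W\|\pi_W)+D_{\rm KL}(q_b\|\pi_b).$$

Minimality and Eq.(6) give $D_{\rm KL}(q_b\|\pi_b)\le C\log R$. Applying (F4) to $|b|^2/4$ gives $\mathbb E_q|b|^2\le C\log R$.

By Eq.(4), $|f_\theta(e_1)-g_\theta(e_1)|$ is then $O(R^L\sqrt{\log R})$ in probability, which is $o(v)$. Together with Eq.(16), this proves $f_\theta(e_1)/v\to1$ in probability. ∎

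## F Proof of Theorem 2(iii)

Let $q$ be a minimizer. Taking maxima over the polynomials (8) of all atoms of $K$, put

$$\Lambda=\max_P\log(1/\sigma_P),\qquad\Delta=\max_P\log^+(m_P/\sigma_P).$$

The two maxima may come from different outliers. We show below that nevertheless

$$D\ge n\Lambda+(\kappa_--n)\Delta-C.\tag{17}$$

### F.1 Stability from Eq.(17)

By Eqs.(7), (10) and (11), every atom satisfies

$$\mathbb E_q\log(1+|y-g_\theta(x)|)\ge\max\{\log Y-\Delta,\ \log|x|-\Lambda\}-C .$$

Put $V=(\Lambda-\Delta)_+$. Since $m_P,\sigma_P\le C$, we have $V\le\Lambda-\Delta+C$. Let $q_V$ be the prior with $W_{L+1}$ multiplied by $e^{-V}$. Then

$$J(q_V)\le\int\log(Y+C|x|e^{-V})\,dK\le J(q)+\Delta+C,$$

so $F(q_V)\le nV+\lambda\Delta+\lambda J(q)+C$. On the other hand, Eqs.(6) and (17) give

$$F(q)\ge\tfrac12M^2+nV+\kappa_-\Delta+\lambda J(q)-C\log M .$$

Since $\lambda\le\kappa_-$ and $F(q)\le F(q_V)$, we conclude that $M\le C$.

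### F.2 Proof of Eq.(17)

Order the layers as $W_1,W_{L+1},W_2,\dots,W_L$. Under $\bar q$, let $\Sigma_l\preceq I$ be the conditional covariance of $W_l$ given the layers before it in this order. Put $D_l=-\frac12\log\det\Sigma_l\ge0$ and $D_{\rm mid}=\sum_{l=2}^LD_l$. Then

$$D\ge D_1+D_{L+1}+D_{\rm mid}-C.\tag{18}$$

Write the weights as their mean plus a block-triangular linear function of independent standard Gaussian blocks $\xi_l$, with diagonal blocks $\Sigma_l^{1/2}$.

**Bound on $\Lambda$.** By triangularity, the part of $P$ that has degree one in every $\xi_l$ is $P(Z)$, where the layers $Z_l=\Sigma_l^{1/2}\xi_l$ are independent and centered. By (F1), $\sigma_P^2\ge c\,\mathbb E P(Z)^2$.

For a nondegenerate centered Gaussian $n'\times n$ matrix $X$ and a fixed $\Gamma\succ0$,

$$\det\big(\mathbb E\,X\Gamma X^\top\big)^{1/n'}\ge(\det\operatorname{Cov}X)^{1/(nn')}(\det\Gamma)^{1/n}.\tag{19}$$

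Indeed, let $C_j$ be the covariance of the $j$th column of $X\Gamma^{1/2}$. Then $\mathbb E\,X\Gamma X^\top=\sum_jC_j$, and (F3) gives

$$(\det\operatorname{Cov}X)(\det\Gamma)^{n'}\le\prod_j\det C_j\le\det\Big(\sum_jC_j\Big)^n.$$

Start from $\Gamma=\operatorname{Cov}(Z_1u)$, whose determinant is at least $ce^{-2D_1}$ by (F3). Apply Eq.(19) successively to $X=Z_lS_{l-1}$ for $l=2,\dots,L+1$. We obtain

$$n\Lambda\le D_1+D_{L+1}+D_{\rm mid}/n+C.\tag{20}$$

For $L=1$, Eqs.(18) and (20) already give Eq.(17).

**Bound on $\Delta$.** For $L\ge2$, we claim that

$$D_{\rm mid}\ge\kappa_{L-2}\Delta-C.\tag{21}$$

This is trivial if $\Delta=0$. Otherwise, take $P$ attaining $\Delta$, and set $\xi_1=\xi_{L+1}=0$. This fixes the outer layers at their means. It leaves $m_P$ unchanged and, by (F1), increases $\sigma_P$ by at most a constant factor. The covariance of the middle layers then has determinant $e^{-2D_{\rm mid}}$.

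The restricted polynomial is a nonzero multiple of $\hat B^\top W_LS_{L-1}\cdots S_2W_2\hat A$ for some unit vectors $\hat A,\hat B$. For $L=2$, this expression means $\hat B^\top W_2\hat A$. The multiple does not affect the ratio $m/\sigma$.

Absorb $\hat A$, $\hat B$ and the slopes into the weights, as in Lemma 2. The result is a linear network with $L-2$ hidden layers of width $n$, and its entries are independent in the mean-field case. Theorem 3, with $m\le C$, gives Eq.(21).

Combining Eqs.(18), (20) and (21),

$$D\ge n\Lambda+(1-1/n)D_{\rm mid}-C\ge n\Lambda+(1-1/n)\kappa_{L-2}\Delta-C,$$

which is Eq.(17). ∎
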